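# A Monte Carlo Policy Gradient Method with Dyadic Resampling for Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo policy gradient method of Chen, Chen, Li, Ao and Wen reaches an $\epsilon$-stationary policy after $\tilde O(\epsilon^{-4})$ Markov transitions, provided the chains have a spectral gap. Variance reduction gives $\tilde O(t_1\epsilon^{-3})$, where $t_1$ is the mixing time. For policies with separated modes, both bounds can be exponential in the number of variables. Let $t_K\le t_1$ be the time a chain needs to spread over roughly a $1/K$ fraction of the probability mass. Under the same smoothness assumptions, and from an initial policy that can be sampled, we give a variant that needs
$$\tilde O\big(K\min\{\sqrt{t_1t_K}\,\epsilon^{-3},\ t_K\,\epsilon^{-4}\}\big)$$
transitions. The first term has only the square root of the mixing time, and the second requires no spectral gap. We also prove a lower bound that matches both terms up to logarithms, for all algorithms whose output is no worse than their starting point.

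## 1 Introduction

The subject of this paper is the problem
$$\min_x\ f(x),\qquad x\in\mathcal B_n=\{-1,1\}^n,$$
for an arbitrary function $f$. MaxCut, MaxSAT and MIMO detection are special cases. The Monte Carlo policy gradient method (MCPG) of Chen et al. [1] chooses a policy $p_\theta$ on $\mathcal B_n$ and a filter $T:\mathcal B_n\to\mathcal B_n$, such as local search. It then minimizes
$$L_\lambda(\theta)=\mathbb E_{p_\theta}\big[f(T(x))+\lambda\log p_\theta(x)\big],\qquad\lambda\ge0,$$
by stochastic gradient descent with Markov chain Monte Carlo (MCMC) samples. For $\tau$ iterations with $k$ chains of length $m$, the main theorem of [1] states that
$$\min_{t\le\tau}\mathbb E\|\nabla L_\lambda(\theta^t)\|^2=O\Big(\frac{\log\tau}{\sqrt{mk\tau}}+\frac1{m^2}\Big).\tag{1}$$
The constants depend on the starting law of the chains, and they blow up as the spectral gap $\gamma$ tends to zero. Li et al. [2] extend this analysis to unbounded functions.

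The term $1/m^2$ is known to be avoidable. Karimi et al. [3] obtain the rate $\log N/\sqrt N$ after $N$ transitions of a persistent chain whose Poisson equation is regular. For a fixed chain with mixing time $t_1$, Dorfman and Levy [4] reach gradient norm $\epsilon$ in $\tilde O(t_1\epsilon^{-4})$ transitions.

The exponent of $\epsilon$ can also be lowered. Recursive variance reduction [5] gives $\epsilon^{-3}$ for policy gradients with independent samples [6,7]. Versions for a fixed Markov chain cost at least a further factor $t_1$; see [8] and the work surveyed there. Mixing the chain before each sample gives $\tilde O(t_1\epsilon^{-3})$ in the present setting. This is the best bound we can extract from the literature, and we take it as the benchmark.

### 1.1 Our contributions

We measure mixing by the times $t_K\le t_1$ of Definition 1. For a policy with a few heavy modes, $t_K$ is governed by mixing inside the modes.

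- **A resampling scheme that tolerates feedback.** We carry weighted samples along the optimization path. Because this path depends on the samples, we recompute completed dyadic blocks of it with fresh randomness. Only logarithmically many errors are then ever added together.

- **A faster rate that needs no spectral gap.** With $N$ transitions, the counterpart of $mk\tau$ in (1), Theorem 1 gives for any chosen $K\ge1$
$$\mathbb E\|\nabla L_\lambda(\hat\theta)\|^2=\tilde O\Big(\min\Big\{\Big(\frac{K\sqrt{t_1t_K}}N\Big)^{2/3},\ \Big(\frac{Kt_K}N\Big)^{1/2}\Big\}\Big).\tag{2}$$
The case $K=1$ is the benchmark, and we do not claim it as new. Larger $K$ gains a factor of at least $\sqrt{t_1/t_K}/K$, up to logarithms. In Example 1 the cost falls from exponential to polynomial in $n$.

- **A matching lower bound.** Theorem 2 shows that (2) is optimal up to logarithms for every ratio $t_1/t_K$, with $K$ logarithmic.

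The upper bound concerns a modified algorithm, not the original iteration of [1]. The lower bound is for $\lambda=0$, black-box kernels, and outputs whose loss does not exceed the initial loss. Our method meets this last requirement.

### 1.2 Comparison with other resampling methods

Our sampler is a sequential Monte Carlo (SMC) method [9]. Such methods were used inside gradient descent in [10,11,12]. The nonasymptotic bounds of [11] assume uniformly bounded moments of the accumulated weights. Cuin et al. [12] analyze exact expectations, and they leave open the finite-particle case, in which the targets depend on the particles.

That SMC needs only local mixing is known for a sequence of targets fixed in advance [13,14,15]. Lemma 3 is an estimate of this kind, based on the standard martingale decomposition [9]. Our schedule is that of a Fenwick tree [16], and our inner loop is the normalized SPIDER method [5].

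The lower bound borrows two ideas. One is to hide a slow drift in the sizes of level sets, as in lower bounds for partition functions [17]. The other is to chain hidden coordinates [18].

### 1.3 Organization

Section 2 fixes the model, and Section 3 describes the method. Section 4 proves the upper and lower bounds. Section 5 lists some open questions.

## 2 Probabilistic model for binary optimization

### 2.1 Parameterized policy

Write $\phi(x;\theta)=\log p_\theta(x)$ for $\theta\in\mathbb R^d$, and let $|f\circ T|\le B$. We keep the smoothness assumption of [1].

**Assumption 1.** For all $x$ and $\theta$, we have $|\phi(x;\theta)|\le M_1$ and $\|\nabla\phi(x;\theta)\|\le M_2$. Each map $\nabla\phi(x;\cdot)$ is $M_3$-Lipschitz.

Put $A(x;\theta)=f(T(x))+\lambda\phi(x;\theta)$ and
$$D=2B+\lambda M_1,\qquad G=DM_2,\qquad l=8DM_2^2+4\lambda M_2^2+2DM_3 .$$
All values of $A$, and hence of $L_\lambda$, lie in one interval of length $D$.

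Fix any state $x_\circ$ and define
$$w_{a,\theta}(x)=\frac{p_\theta(x)\,p_a(x_\circ)}{p_a(x)\,p_\theta(x_\circ)},$$
$$g_a(\theta;x,y)=\tfrac12w_{a,\theta}(x)w_{a,\theta}(y)\big(A(x;\theta)-A(y;\theta)\big)\big(\nabla\phi(x;\theta)-\nabla\phi(y;\theta)\big).$$
This is the usual two-sample baseline with importance weights. It can be computed without the normalizing constant of the policy.

**Lemma 1.** On the ball $\|\theta-a\|\le1/(8M_2)$, the map $g_a(\cdot;x,y)$ is bounded by $2G$ and is $l$-Lipschitz, and
$$\mathbb E_{p_a\otimes p_a}\,g_a(\theta;x,y)=c_a(\theta)\nabla L_\lambda(\theta)\quad\text{with }\tfrac34\le c_a(\theta)\le\tfrac43 .$$
On all of $\mathbb R^d$, the gradient $\nabla L_\lambda$ is bounded by $G$ and is $l$-Lipschitz.

*Proof.* Let $v$ denote $g_a$ without the two weights. Since $\mathbb E_{p_\theta}\nabla\phi=0$, we have
$$\nabla L_\lambda=\operatorname{Cov}_{p_\theta}(A,\nabla\phi)=\mathbb E_{p_\theta\otimes p_\theta}v .$$
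The map $v$ is bounded by $G$ and is $(2\lambda M_2^2+DM_3)$-Lipschitz.

The logarithm of the product of the weights vanishes at $a$ and is $4M_2$-Lipschitz. On the ball, the product is therefore at most $2$ and is $8M_2$-Lipschitz. This gives the bounds on $g_a$. A change of measure gives $c_a(\theta)=(p_a(x_\circ)/p_\theta(x_\circ))^2\in[e^{-1/4},e^{1/4}]$.

The same computation with $p_\theta/p_a$ in place of $w_{a,\theta}$ shows that $\nabla L_\lambda$ is $l$-Lipschitz near every $a$, hence everywhere. ∎

### 2.2 Local mixing times

For each $\theta$ we can simulate a Markov kernel $P_\theta$ with $p_\theta P_\theta=p_\theta$. It need not be reversible, irreducible or continuous in $\theta$.

**Definition 1.** For $K\ge1$, let $t_K$ be the least integer $t\ge1$ such that
$$P_\theta^t(x,E)\le Kp_\theta(E)+\tfrac14\qquad\text{for all }\theta,\ x\text{ and }E\subseteq\mathcal B_n .$$
If there is no such $t$, set $t_K=\infty$.

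Thus $t_1$ is the usual mixing time and $t_K\le t_1$. The inequality persists for larger $t$, by averaging over the starting state. The method may therefore be run with integer upper bounds in place of $t_K\le t_1$.

## 3 A Monte Carlo policy gradient method with dyadic resampling

### 3.1 Parallel sampling with transport

A *population* at a parameter $a$ is a list of states with weights summing to one. To *draw* from it, select a state according to its weight and run $P_a$ from there for $2j_0t_K$ steps, where $j_0$ is fixed below. Every draw uses fresh randomness and leaves the population unchanged.

**Algorithm 1 (Transport).** The input is a path $a_0,\dots,a_\ell$, a population at $a_0$ and a size $k'$. For $i=0,\dots,\ell-1$:

1. Make $k'$ independent draws from the population at $a_i$.
2. Weight them proportionally to $w_{a_i,a_{i+1}}$. They form the population at $a_{i+1}$.

Return the population at $a_\ell$.

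### 3.2 Algorithm framework

Fix $K\ge1$ with $t_K<\infty$, and $0<\epsilon\le G$. With a large absolute constant $C_0$, set
$$q=\Big\lceil\frac G\epsilon\Big\rceil,\qquad \eta=\frac\epsilon{4l},\qquad R=\Big\lfloor\frac{32Dl}{G\epsilon}\Big\rfloor+1,\qquad W=\min\Big\{R,\Big\lceil\sqrt{t_1/t_K}\Big\rceil\Big\},$$
$$\Lambda=\log(KR),\qquad \delta=\frac{\epsilon}{320G(1+\log_2R)},\qquad j_0=\lceil C_0\Lambda\rceil,\qquad k=\Big\lceil\frac{j_0K}{\delta^2}\Big\rceil .$$
Since $l\ge8GM_2$, we have
$$R>256G/\epsilon,\qquad q\eta\le1/(8M_2).\tag{3}$$

**Algorithm 2.** Set $a_0=\theta^0$. For the stages $s=0,\dots,R-1$, with $r=s\bmod W$:

1. If $r=0$, let the population $\pi_s$ consist of $k$ equally weighted independent states. For $s=0$, sample them from $p_{\theta^0}$. For $s>0$, take the end points of runs of $P_{a_s}$ of length $j_0t_1$. These runs may start anywhere, for instance at the best filtered samples.

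2. If $r>0$, let $\ell$ be the largest power of two dividing $r$. Obtain $\pi_s$ by transporting the stored population $\pi_{s-\ell}$ along $a_{s-\ell},\dots,a_s$ with size $k\ell$.

3. Set $\vartheta_0=a_s$. For $i=0,\dots,q-1$:
   - If $i=0$, let $v_0$ be the mean of $g_{a_s}(\vartheta_0;x,y)$ over $j_0q^2$ pairs of draws from $\pi_s$.
   - If $i>0$, let $v_i$ be $v_{i-1}$ plus the mean of $g_{a_s}(\vartheta_i;x,y)-g_{a_s}(\vartheta_{i-1};x,y)$ over $j_0q$ new pairs.
   - If $\|v_i\|\le\epsilon/2$, return $\hat\theta=\vartheta_i$. Otherwise set $\vartheta_{i+1}=\vartheta_i-\eta v_i/\|v_i\|$.

4. Set $a_{s+1}=\vartheta_q$.

If all stages end without a return, output $\hat\theta=\theta^0$.

When $W=R$, and in particular when $t_1=\infty$, the long runs of Step 1 never occur.

## 4 Theoretical analysis

We first compare $t_K$ with the spectral gap. We then bound the sampling error, prove convergence, and show that the rate is optimal.

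### 4.1 Relationship between local mixing and the spectral gap

The Metropolis–Hastings (MH) chains of [1] are reversible, with absolute spectral gap at least $\gamma$. Hence $t_1=O(M_1/\gamma)$ by [19, Theorem 12.4], so our hypothesis $t_K<\infty$ holds in that setting. It also holds with much better constants for mixtures, and the algorithm need not know their components.

**Proposition 1.** Let $P_\theta$ be the lazy MH kernel for $p_\theta$ with proposal $Q$. Suppose each $p_\theta$ is a mixture $\sum_j\omega_j\mu_j$ with all $\omega_j\ge\omega$. Suppose also that the lazy MH kernel for each $\mu_j$ has spectral gap at least $\gamma_0$. Then $t_K\le\lceil M_1/\gamma_0\rceil$ for $K=1+1/\omega$.

*Proof.* Drop $\theta$ from the notation. The Dirichlet form
$$\mathcal E_\mu(h)=\tfrac14\sum_{x,y}\min\{\mu(x)Q(x,y),\mu(y)Q(y,x)\}\,(h(x)-h(y))^2$$
is concave in $\mu$, as observed in [15, Proposition 8]. If $h\ge0$ and $p(h)=1$, then $\mu_j(h)\le1/\omega$. With norms in $L^2(p)$, it follows that
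$$\mathcal E_p(h)\ge\gamma_0\Big(\|h\|^2-\sum_j\omega_j\mu_j(h)^2\Big)\ge\gamma_0\big(\|h\|^2-1/\omega\big).$$

Let $h_t=P^t(x,\cdot)/p$. Laziness and reversibility give $\|h_{t+1}\|^2\le\|h_t\|^2-\mathcal E_p(h_t)$. Therefore $\|h_t\|^2\le1/\omega+e^{M_1-\gamma_0t}$, which is at most $K$ for $t\ge M_1/\gamma_0$. Finally, $P^t(x,E)\le\sqrt{Kp(E)}\le Kp(E)+1/4$. ∎

**Example 1.** Let $\mu_\theta$ be the mean-field policy used in [1], with $\mu_\theta(x_i=1)=\frac15+\frac35(1+e^{-\theta_i})^{-1}$. Give it the sign symmetry of MaxCut by setting $p_\theta(x)=\frac12(\mu_\theta(x)+\mu_\theta(-x))$. Then $p_0$ is uniform, and $M_1,M_2^2,M_3=O(n)$.

For single-flip proposals, $\gamma_0\ge1/(2n)$, so $t_3=O(n^2)$. When all marginals of $\mu_\theta$ equal $3/4$, the slab $|\sum_ix_i|\le1$ has mass $e^{-\Omega(n)}$ and separates two sets of equal mass. Thus $t_1$ and $1/\gamma$ are $e^{\Omega(n)}$. This simple policy could be sampled directly, but Proposition 1 applies equally to mixtures known only through an unnormalized density.

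### 4.2 Properties of the resampling scheme

**Lemma 2.** For every $\theta$ there is a Markov kernel $S_\theta$ such that, for all $x,y$,
$$p_\theta S_\theta=p_\theta,\qquad S_\theta(x,y)\le3Kp_\theta(y),\qquad\|P_\theta^{j_0t_K}(x,\cdot)-S_\theta(x,\cdot)\|_{\rm TV}\le4^{-j_0}.$$

*Proof.* Write $P=P_\theta^{t_K}$, $p=p_\theta$ and $j=j_0$. By Definition 1, each row of the matrix $\min\{P(x,y),Kp(y)\}$ sums to at least $3/4$. Scale the rows down to get a matrix $X$ with row sums $3/4$. Then $Y=P-X$ is nonnegative with row sums $1/4$, and
$$P^j-Y^j=\sum_{i<j}Y^iXP^{j-1-i}.$$
Since $pP=p$, the $(x,y)$ entry of this matrix lies between $0$ and $\frac43Kp(y)$.

Put $S_\theta(x,y)=(P^j-Y^j)(x,y)+(pY^j)(y)$. This kernel is stochastic and preserves $p$. The upper bound follows from $pY^j\le p$. The distance bound holds because the rows of $Y^j$ sum to $4^{-j}$. ∎

In the *ideal run* of Algorithm 2, every draw uses $S_a^2$ in place of $P_a^{2j_0t_K}$, and every long run returns an exact sample. Lemmas 3 and 4 concern this run.

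Call a law $\mu$ *$\varepsilon$-accurate at $a$* if there is $z>0$ with $|z\mu(x)/p_a(x)-1|\le\varepsilon$ for all $x$. A population is $\varepsilon$-accurate if the law of a draw from it is.

**Lemma 3.** Fix a path $a_0,\dots,a_\ell$ with steps of length at most $1/(8M_2)$. Suppose the first draws of Algorithm 1 come from an $\varepsilon$-accurate law, where $\varepsilon+\delta\le1$. Then the output is $(\varepsilon+\delta)$-accurate, except with probability at most
$$6K\ell\exp\Big(-\frac{k'\delta^2}{96K\ell}\Big).$$

*Proof.* Write $p_i=p_{a_i}$, $S_i=S_{a_i}$ and $\rho_i=p_{i+1}/p_i\le2$. The matrix $Q_i=\operatorname{diag}(\rho_i)S_{i+1}^2$ satisfies $p_iQ_i=p_{i+1}$.

Let $\hat\mu_i$ be the empirical law of the draws in round $i$. Let $\nu_0$ be a multiple of the initial law with $\|\nu_0/p_0-1\|_\infty\le\varepsilon$, and define
$$z_i=\nu_i(\mathcal B_n),\qquad\nu_{i+1}=z_i\hat\mu_iQ_i .$$
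Given the past, the draws in round $i$ are independent with law $\nu_i/z_i$. Let $i^*$ be the first $i$ with $\|\nu_i/p_i-1\|_\infty>\varepsilon+\delta$. We bound $\mathbb P(i^*=t)$ for a fixed $1\le t\le\ell$.

For $i<t$, let $F_i=Q_i\cdots Q_{t-2}\operatorname{diag}(\rho_{t-1})S_t$ and $h_i^y(x)=F_i(x,y)/p_t(y)$. We can write $F_i=\operatorname{diag}(\rho_i)S_{i+1}F'$, where $F'\ge0$ and $p_{i+1}F'=p_t$. By Lemma 2,
$$0\le h_i^y\le6K,\qquad p_i(h_i^y)=1 .$$
Define
$$Z(y)=\sum_{i<t}\mathbf 1\{i<i^*\}\,(z_i\hat\mu_i-\nu_i)(h_i^y).$$

If $i<i^*$, then $\nu_i\le2p_i$. A single draw $x$ thus contributes a term $Y=z_ih_i^y(x)/k'$ that lies in $[0,12K/k']$ and has conditional mean at most $2/k'$. Its conditional second moment is at most $24K/k'^2$.

Take $\beta=k'\delta/(48K\ell)$, so that $\beta Y\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$ and conditioning successively, we get
$$\mathbb E\,e^{\pm\beta Z(y)}\le\exp(24K\ell\beta^2/k')=e^{\beta\delta/2}.\tag{4}$$

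On $\{i^*\ge t\}$, telescoping gives, for every $y'$,
$$\frac{\nu_t(y')}{p_t(y')}=\frac{(\nu_0Q_0\cdots Q_{t-1})(y')}{p_t(y')}+\sum_y\frac{p_t(y)S_t(y,y')}{p_t(y')}Z(y).$$
The first term lies in $[1-\varepsilon,1+\varepsilon]$, because the $Q_i$ are nonnegative. The coefficients in the sum form a probability vector bounded by $3Kp_t(y)$.

If $i^*=t$, the sum exceeds $\delta$ in absolute value for some $y'$. Jensen's inequality then yields
$$e^{\beta\delta}\le3K\sum_yp_t(y)\big(e^{\beta Z(y)}+e^{-\beta Z(y)}\big).$$
The right side does not depend on $y'$. Markov's inequality and (4) give $\mathbb P(i^*=t)\le6Ke^{-\beta\delta/2}$. Summing over $t$ proves the lemma. ∎

**Lemma 4.** With probability at least $1-R^{-2}/2$, every vector $v_i$ computed in the ideal run satisfies
$$\|v_i-c_{a_s}(\vartheta_i)\nabla L_\lambda(\vartheta_i)\|\le\epsilon/16.\tag{5}$$

*Proof.* By (3), all iterates of stage $s$ lie within $1/(8M_2)$ of $a_s$. Let $\|r\|_0$ be the number of ones in the binary expansion of $r=s\bmod W$. We claim that $\pi_s$ is $(1+\|r\|_0)\delta$-accurate.

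Condition on everything before stage $s$, and suppose the claim holds for the earlier stages. If $r>0$, both $\pi_{s-\ell}$ and the path $a_{s-\ell},\dots,a_s$ are now fixed. The path was computed using $\pi_{s-\ell}$, but this does not matter, since accuracy is a deterministic property of that population. As $\|r-\ell\|_0=\|r\|_0-1$, Lemma 3 applies with $k'=k\ell$.

If $r=0$, apply Lemma 3 to a constant path with $\ell=1$ and $\varepsilon=0$. In both cases the claim fails with probability at most $6KRe^{-j_0/96}$.

Since $\|r\|_0\le\log_2R$, the law $\mu$ of a draw from $\pi_s$ is then $\varepsilon$-accurate with $\varepsilon=\epsilon/(320G)$. The density of $\mu\otimes\mu$ with respect to $p_{a_s}\otimes p_{a_s}$ differs from one by at most $4\varepsilon/(1-\varepsilon)^2\le5\varepsilon$. By Lemma 1, the vector $\bar g_i=\mathbb E_{\mu\otimes\mu}g_{a_s}(\vartheta_i;\cdot,\cdot)$ is within $10\varepsilon G=\epsilon/32$ of $c_{a_s}(\vartheta_i)\nabla L_\lambda(\vartheta_i)$.

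Now condition also on $\pi_s$. The errors $v_i-\bar g_i$ are values of a martingale with one increment per pair of draws, stopped when the algorithm returns. The first $j_0q^2$ increments have norm at most $4G/(j_0q^2)$. There are at most $j_0q^2$ others, each of norm at most $2l\eta/(j_0q)$. The squares of these bounds sum to at most $V=17\epsilon^2/j_0$.

Pinelis' inequality [20, Theorem 3.5] states that a Hilbert-space martingale with such increments, started at zero, ever reaches norm $u$ with probability at most $2e^{-u^2/(2V)}$. Take $u=\epsilon/32$. For $C_0$ large, a union bound over the $R$ stages finishes the proof. ∎

### 4.3 Convergence analysis

**Theorem 1.** Let Assumption 1 hold. Let $t_K<\infty$ and $0<\epsilon\le G$, and suppose $p_{\theta^0}$ can be sampled. Then the output of Algorithm 2 satisfies
$$\mathbb E\|\nabla L_\lambda(\hat\theta)\|^2\le\epsilon^2 .$$
With probability at least $1-R^{-2}$, it satisfies both $\|\nabla L_\lambda(\hat\theta)\|\le\epsilon$ and $L_\lambda(\hat\theta)\le L_\lambda(\theta^0)$.

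The algorithm uses $k$ initial samples, $O(\Lambda DlG\epsilon^{-3})$ evaluations of $f\circ T$, and
$$O\Big(K\Lambda^4\min\Big\{\sqrt{t_1t_K}\,\frac{DlG}{\epsilon^3},\ t_K\frac{D^2l^2}{\epsilon^4}\Big\}\Big)\tag{6}$$
transitions, with absolute implied constants. If $t_1\le R^2t_K$, and in particular if $K=1$, the initial samples may be replaced by long runs with the same guarantees.

*Proof.* We first count the work. Among $W$ consecutive stages that start at a multiple of $W$, a given block length $\ell$ occurs at most $W/\ell$ times. Each occurrence costs $k\ell^2$ draws. Summing over powers of two $\ell<W$ gives at most $2kW^2$ draws, hence at most $4kRW$ over all stages.

Step 3 makes $O(Rj_0q^2)=O(Rk)$ draws, and only these need $f\circ T$. All draws together cost $O(j_0kRWt_K)$ transitions.

Long runs occur only if $W<R$. They then cost at most $j_0kt_1R/W\le j_0kRWt_K$. Now (6) follows from
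$$j_0k=O(K\Lambda^4G^2/\epsilon^2),\qquad Wt_K\le\min\{2\sqrt{t_1t_K},\,Rt_K\}.$$
If $t_1\le R^2t_K$, initial long runs add $j_0kt_1\le j_0kR\sqrt{t_1t_K}$ transitions, which is again within (6).

Next we couple the actual and ideal runs. A long run is within $2^{-j_0}$ of its stationary law in total variation [19, Section 4.5]. By Lemma 2, a draw is within $2\cdot4^{-j_0}$ of an ideal draw. There are $O(kRW)$ such operations. For $C_0$ large, successive maximal couplings make the two runs agree except with probability $R^{-2}/2$. By Lemma 4, inequality (5) therefore holds throughout the actual run with probability at least $1-R^{-2}$.

Work on this event. If the algorithm returns at $\vartheta_i$, then
$$\|\nabla L_\lambda(\vartheta_i)\|\le\tfrac43\big(\tfrac\epsilon2+\tfrac\epsilon{16}\big)=\tfrac34\epsilon .$$
Otherwise $\langle\nabla L_\lambda(\vartheta_i),v_i/\|v_i\|\rangle\ge\frac34(\frac\epsilon2-\frac\epsilon{16})\ge\frac\epsilon4$, and smoothness gives
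$$L_\lambda(\vartheta_{i+1})\le L_\lambda(\vartheta_i)-\frac{\eta\epsilon}4+\frac{l\eta^2}2=L_\lambda(\vartheta_i)-\frac{\epsilon^2}{32l}.$$
Completing all $Rq$ steps would lower the loss by more than $D$, which is impossible. So the algorithm returns in Step 3, and the loss has only decreased.

Finally, $\|\nabla L_\lambda\|\le G$ everywhere. By (3), $\mathbb E\|\nabla L_\lambda(\hat\theta)\|^2\le\frac9{16}\epsilon^2+G^2R^{-2}\le\epsilon^2$. ∎

Solving (6) for $\epsilon$ gives (2).

### 4.4 Optimality of the rate

A *query* is one of the following, at an adaptively chosen pair $(x,\theta)$:

- a sample from $p_{\theta^0}$;
- a sample from $P_\theta(x,\cdot)$;
- an evaluation of $f(x)$, $T(x)$, $\phi(x;\theta)$ and $\nabla\phi(x;\theta)$, with $\phi$ normalized.

The number of queries made by Algorithm 2 obeys (6).

The notation below is local to this subsection. The letter $C$ denotes absolute constants, and $c_0$ is a sufficiently small absolute constant. Fix integers $1\le u\le U$, allowing $U=\infty$, and fix $0<\epsilon\le1/2$ with $\epsilon\log(u/\epsilon)\le c_0$.

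Let $H$ be the least power of two with $H\ge16\log_2(u\epsilon^{-4}+1)$. Choose a rational $\alpha\in[20\epsilon,21\epsilon]$ and put
$$W_0=\min\{\sqrt{U/u},1/\epsilon\},\qquad W=\max\{1500H,\lceil W_0/6000\rceil\},$$
$$J=\Big\lfloor\frac1{128\alpha W}\Big\rfloor-1,\qquad s_j=4jW,\qquad I=s_{J+1},\qquad\delta=32H\alpha .$$
For small $c_0$ we have $W\le1/(256\alpha)$. Hence
$$J\ge1,\qquad\alpha I\le\tfrac1{32},\qquad\delta\le10^{-4},\qquad JH\ge\frac1{C\epsilon W_0}.\tag{7}$$

**The landscape.** We build a function whose nearly stationary points reveal $J$ hidden sign vectors $\sigma_1,\dots,\sigma_J\in\{\pm1\}^H$. Write $\theta=(s,y)\in\mathbb R\times(\mathbb R^H)^J$.

Let $\psi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Let $\varsigma$ be the odd function whose derivative is $1$ on $[0,3]$, falls linearly to $0$ on $[3,5]$, and vanishes beyond. Thus $|\varsigma|\le4$.

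Define $r_0,\dots,r_J$ by $r_j(0)=0$ and
$$r_0'(s)=2-2\psi(s-s_1),\qquad r_j'(s)=2\psi(s-s_j)-2\psi(s-s_{j+1})\quad(j\ge1).$$
Put $\chi_0=1$ and, for $1\le j\le J$,
$$\beta_j(s)=\psi\Big(2-\frac{4|s-s_j|}W\Big),\qquad e_j=\sum_{h=1}^H(\varsigma(y_{jh})-\sigma_{jh})^2,\qquad\chi_j=\psi(1-e_1-\dots-e_j).$$
Finally, with $\Omega=\sum_{j,h}(|y_{jh}|-2)_+^2$, let
$$F(s,y)=s-\sum_{j=0}^Jr_j\chi_j+\sum_{j=1}^J\beta_je_j+\Omega .$$

**Lemma 5.** If $\|\nabla F(s,y)\|\le1/10$, then $\operatorname{sign}y=\sigma$.

*Proof.* The derivative of each summand of $F$ in $y_{jh}$ is zero or has the sign of $y_{jh}-\sigma_{jh}$. Hence each summand separately has a $y$-gradient of norm at most $1/10$. For $\Omega$ this gives $|y_{jh}|<3$, so $\varsigma$ acts as the identity. Two facts follow.

(a) If $\beta_j(s)=1$, then $2\sqrt{e_j}\le1/10$.

(b) If $j=0$ or $s\ge s_j+1$, then $\chi_j\notin[\frac14,\frac34]$.

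To see (b) for $j\ge1$, suppose it fails. Then $E=e_1+\dots+e_j$ lies in $[\frac14,\frac34]$, and $r_j\ge1$. So $\|\nabla_y(r_j\chi_j)\|=2r_j\psi'(1-E)\sqrt E\ge1$, a contradiction.

The $\beta_j$ have disjoint supports, so $|\sum_j\beta_j'e_j|\le150H/W\le1/10$. The bound on $\partial_sF$ therefore gives
$$\bar\chi:=\tfrac12\sum_jr_j'\chi_j\in[\tfrac25,\tfrac35].$$

Suppose $s\le s_{J+1}$. Let $j\ge1$ be the largest index with $s\ge s_j+1$, or let $j=0$ if there is none. Either $\bar\chi=\chi_j$, or $j<J$ and $s\in(s_{j+1},s_{j+1}+1)$. In the second case $\bar\chi$ is a convex combination of $\chi_j$ and $\chi_{j+1}$, which differ by at most $\frac32e_{j+1}<1/100$ by (a). Both cases contradict (b).

Thus $s>s_{J+1}$, where only $r_J'$ can be nonzero. This forces $\chi_J>0$. Hence $e_1+\dots+e_J<1$, and all signs agree. ∎

**The instance.** Define
$$F_0=F+2\sum_{j,h}\beta_j\sigma_{jh}\varsigma(y_{jh}),\qquad\Phi=\tfrac1{16}\varsigma(16\alpha F_0),\qquad\Psi_h=\tfrac1{16}\sum_j\beta_j\varsigma(y_{jh}).$$
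The function $F_0$ depends on $\sigma$ only through the $\chi_j$. The remaining part of $F$ will be hidden in the masses of the modes.

For $i\in\{0,\dots,I\}$ put
$$\Delta_{h,i}=\delta\sum_j\sigma_{jh}\min\Big\{1,\Big(2-\frac{|i-s_j|}W\Big)_+\Big\},\qquad\kappa_i(s)=\frac{\operatorname{sech}(s-i)}{\sum_{i'=0}^I\operatorname{sech}(s-i')}.$$
The sequence $\Delta_{h,\cdot}$ is bounded by $\delta$, is $(\delta/W)$-Lipschitz, and vanishes for $i\le2W$. If $\bar s$ is the point of $[0,I]$ nearest to $s$, then
$$\frac{e^{-I}}{I+1}\le\kappa_i(s)\le4e^{-|\bar s-i|},\qquad|(\log\kappa_i)'|\le2,\qquad|(\log\kappa_i)''|\le2.\tag{8}$$

Write a state as $x=(x',\zeta)\in\mathcal B_{n-1}\times\{\pm1\}$. Give each $x'$ a label $(h,\xi,i)$ with $1\le h\le H$, $\xi=\pm1$ and $0\le i\le I$. Each label is used exactly $Z_i(1+\xi\Delta_{h,i})$ times, where
$$Z_1=\dots=Z_I=Z,\qquad Z_0=2^{n-2}/H-IZ .$$
Here $Z$ is a large common denominator of all possible $\Delta_{h,i}$, and $n$ is chosen so that $Z_0/Z$ is large as well. We call $(h,\xi)$ the *mode* of $x$.

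Take $f(x)=\zeta$, $T(x)=x$, $\lambda=0$, $\theta^0=0$ and
$$p_\theta(x)=\frac{\kappa_i(s)}{2HZ_i}\cdot\frac{1+\zeta(\Phi(\theta)-\xi\Psi_h(\theta))}2,$$
$$P_\theta(x,\cdot)=\Big(1-\frac1u\Big)\mathbf 1_{\{x\}}+\Big(\frac1u-\frac1U\Big)p_\theta(\,\cdot\mid\text{mode of }x)+\frac1Up_\theta .$$
The label $(h,\xi,i)$ has mass $\kappa_i(s)(1+\xi\Delta_{h,i})/(2H)$, so $p_\theta$ is normalized.

**Lemma 6.** This instance satisfies Assumption 1 with $M_2,M_3\le C$. Its kernels are reversible, with $t_{4H}\le2u$ and $t_1\le2U$. If $L_0(\theta)\le L_0(0)$ and $\|\nabla L_0(\theta)\|\le\epsilon$, then $\operatorname{sign}y=\sigma$.

*Proof.* For $s\le0$ we have $s-\sum_jr_j\chi_j=-s$. For $s\ge0$ we have $\sum_jr_j\le3I$. Therefore
$$F_0\ge\Omega-3I.\tag{9}$$

Each $\chi_j$ equals $\psi(1-\sum_{i\le j}\|y_i-\sigma_i\|^2)$, so its gradient and its almost everywhere defined Hessian have norm at most $C$. The quantities $\alpha\sum_{j\ge1}r_j$, $\sum_j|r_j'|$, $\sum_j|r_j''|$ and $\alpha H$ are also at most $C$. So $\alpha(F_0-\Omega)$ has gradient and Hessian bounded by $C$.

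The same holds for $\alpha\Omega$ where $16\alpha F_0\le5$, since there $\alpha\Omega\le1$ by (7) and (9). Elsewhere $\Phi$ is constant. Thus $\Phi$, like each $\Psi_h$, has a bounded Lipschitz gradient with absolute constants. As $|\Phi|,|\Psi_h|\le1/4$, Assumption 1 follows from (8).

The kernel is a convex combination of orthogonal projections in $L^2(p_\theta)$, so it is reversible. Each mode has mass at least $1/(4H)$. Once the second or third branch has been used, the conditional law of the state is at most $4Hp_\theta$. Once the third has been used, it equals $p_\theta$. Since $e^{-2}<1/4$, the bounds on $t_{4H}$ and $t_1$ follow.

With $\bar\Delta_h(s)=\sum_i\kappa_i(s)\Delta_{h,i}$, the loss is
$$L_0=\Phi-\frac1H\sum_h\bar\Delta_h\Psi_h,\qquad L_0(0)=0 .$$
If $L_0(\theta)\le0$, then $\Phi(\theta)\le\delta/4$. Together with (7) and (9), this gives $|16\alpha F_0|<3$. So $\Phi=\alpha F_0$ near $\theta$.

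On the support of $\beta_j$, we have $\Delta_{h,i}=\delta\sigma_{jh}$ whenever $|i-s|\le W/2$. By (8), both $\bar\Delta_h-\delta\sigma_{jh}$ and its derivative are at most $C\delta e^{-W/2}$ in absolute value there. Since $\delta=32H\alpha$ and $W\ge1500H$,
$$\|\nabla L_0(\theta)-\alpha\nabla F(\theta)\|\le C\delta e^{-W/2}\le\alpha/20 .$$
As $\epsilon\le\alpha/20$, Lemma 5 applies. ∎

**Theorem 2.** Let $u,U,\epsilon$ be as above. There are a number $K\le C\log(u/\epsilon)$ and a finite family of instances with
$$\lambda=0,\qquad B=1,\qquad M_2,M_3\le C,\qquad t_K\le2u,\qquad t_1\le2U$$
for which the following holds. Consider any randomized algorithm that makes at most
$$Q=\Big\lfloor\frac{c_0\min\{\sqrt{uU}\,\epsilon^{-3},\ u\,\epsilon^{-4}\}}{\log^2(u/\epsilon)}\Big\rfloor$$
queries. On some instance of the family, the probability that its output satisfies both $\|\nabla L_0(\hat\theta)\|\le\epsilon$ and $L_0(\hat\theta)\le L_0(\theta^0)$ is at most $1/4$.

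*Proof.* Choose $\sigma$ uniformly, and place the labels uniformly at random subject to their counts. We may fix the randomness of the algorithm. By Lemma 6, it suffices to bound the probability of recovering $\sigma$. We reveal for free the label of every state encountered and the branch used by every transition.

*Step 1: the names of the states carry no information.* Given $\sigma$ and the history, the remaining labels are uniformly arranged on the unseen points of $\mathcal B_{n-1}$. Each answer is therefore within $C(Q/Z+(IZ+Q)/Z_0)$ in total variation of an answer produced by two simpler rules:

- A resampled $x'$ is a uniformly random unseen point. Its label has the law prescribed by $p_\theta$, conditioned on the mode in the second branch.
- An unseen $x'$ named by the algorithm gets the label $(h,\xi,0)$, with $(h,\xi)$ uniform.

Take $Z$ and $Z_0/Z$ so large that the total error over $Q$ queries is at most $1/16$. From now on we use these rules. The answers then depend on $\sigma$ only through $\Phi$, $\nabla\Phi$ and the labels of resampled states.

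*Step 2: the information in $\Phi$.* Let $\Pi_t\in\{0,\dots,J\}$ be the largest $j$ such that one of the first $t$ queries had $\operatorname{sign}y_i=\sigma_i$ for all $i\le j$. We reveal $\Pi_t$ just before the $t$-th answer.

The queries and $\Pi_1,\dots,\Pi_t$ determine $\sigma_1,\dots,\sigma_{\Pi_t}$. For $j>\Pi_t$, both $\chi_j$ and $\nabla\chi_j$ vanish at the $t$-th query. Hence $\Phi$ and $\nabla\Phi$ at that query are determined by what has already been revealed.

The sequence $(\Pi_t)$ is nondecreasing, so it takes at most $(Q+1)^J$ values. Its entropy is at most $J\log(Q+1)$.

*Step 3: the information in the labels.* Compare each label law with the law obtained by setting $\Delta\equiv0$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use (8). The bounds are:

- $\operatorname{Var}_{\kappa(s)}(\Delta_{h,\cdot})/(1-\delta)^2\le C\delta^2/W^2$ for the second branch;
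- $\delta^2$ for the third branch;
- $C\delta^2e^{-2W}\le C\delta^2/(uW^2)$ for an initial sample, since $W\ge\log u$.

The two branches have probabilities at most $1/u$ and $1/U$. So, given the history and $\Pi_t$, the $t$-th answer has mutual information with $\sigma$ at most
$$C\delta^2\Big(\frac1{uW^2}+\frac1U\Big)\le\frac{C\delta^2}{uW_0^2}.$$

*Step 4: Fano's inequality.* By the chain rule, the mutual information between $\sigma$ and the whole transcript is at most
$$J\log(Q+1)+\frac{CQ\delta^2}{uW_0^2}.$$
The first term is at most $JH\log2/16$ by the choice of $H$. Since $Q\le c_0uW_0\epsilon^{-3}/\log^2(u/\epsilon)$, the second is at most $Cc_0/(\epsilon W_0)$. By (7), this too is at most $JH\log2/16$ when $c_0$ is small.

The vector $\sigma$ is uniform on $2^{JH}$ values. Fano's inequality bounds the probability of recovering it by $1/8+1/(JH)\le3/16$. Adding the error from Step 1 gives $1/4$ on average over the family, and hence on some instance. ∎

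For $\lambda=0$, the bound (6) does not involve $M_1$, $n$ or $d$. On the class in Theorem 2, the upper and lower bounds therefore differ only by a power of $\log(u/\epsilon)$.

## 5 Conclusion

With dyadic resampling, a Monte Carlo policy gradient method finds an $\epsilon$-stationary policy in $\tilde O(K\min\{\sqrt{t_1t_K}\,\epsilon^{-3},t_K\epsilon^{-4}\})$ transitions. The bound has no bias floor, remains finite without a spectral gap, and is optimal up to logarithms in the sense of Theorem 2.

Several questions remain. We do not know whether the linear factor $K$ is necessary, or whether the condition $L_0(\hat\theta)\le L_0(\theta^0)$ can be dropped from the lower bound. A metastable set of very small mass makes $t_K$ large, and stratifying the samples by the basins of the filter might remove this restriction. The constants are not optimized, and the method has not been tested numerically.

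## References

[1] C. Chen, R. Chen, T. Li, R. Ao, Z. Wen. A Monte Carlo policy gradient method with local search for binary optimization. arXiv:2307.00783.

[2] T. Li, F. Chen, H. Chen, Z. Wen. Convergence analysis of stochastic gradient descent with MCMC estimators. arXiv:2303.10599.

[3] B. Karimi, B. Miasojedow, E. Moulines, H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. COLT, 2019.

[4] R. Dorfman, K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. ICML, 2022.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.

[7] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.

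[8] Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785.

[9] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[10] D. Carbone, M. Hua, S. Coste, E. Vanden-Eijnden. Efficient training of energy-based models using Jarzynski equality. arXiv:2305.19414.

[11] J. Cuin, D. Carbone, O. D. Akyildiz. Learning latent variable models via Jarzynski-adjusted Langevin algorithm. arXiv:2505.18427.

[12] J. Cuin, D. Carbone, Y. Tang, O. D. Akyildiz. Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003.

[13] N. Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733.

[14] J. Mathews, S. C. Schmidler. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. arXiv:2208.06672.

[15] H. Lee, M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.

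[16] P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience* 24, 1994.

[17] V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. COLT, 2018.

[18] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[19] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
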